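# RunningStart: The Optimal Competitive Ratio for Exact Sampling with Shared Weight Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantized weight row has one error vector, and that vector cannot point at every hidden state. Certified samplers that draw fresh Gumbel noise for each token pay as though it could. We ask how few precision reads suffice to sample $n$ tokens exactly, in a batch or autoregressively, when each read is paid for once and serves every token. RunningStart keeps one exponential clock per row and redraws only the winner's. On every instance, its expected read cost is within $H_n=1+\frac12+\dots+\frac1n$ of the best exact sampler that reads the rows of its output tokens. No exact sampler has a smaller worst-case ratio, even for Cauchy–Schwarz error balls. In contrast, the cheapest certificate for fresh noise can lose a factor arbitrarily close to $n$. If some rows are known in advance and the others always carry at most $\sigma\le 1/2$ times their mass, the optimal ratio is $\Theta(1+\log n/\log(1/\sigma))$. The results count reads after the coarse scan and make no latency claim.

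## 1 Introduction

A certified sampler can fetch thousands of exact weight rows only to learn that they lost. PhotoFinish (Anonymous, 2026) bounds every logit with a low-bit scan, adds Gumbel noise, and refines the rows whose bounds leave them in contention. It characterizes the cheapest certificate for one token and draws new noise for the next. We examine that last choice: *should the race restart for every token?*

Restarting has a cost. The Cauchy–Schwarz bound allows a row's quantization error to align with the current hidden state, and fresh noise gives the row a new chance to raise a false alarm at each token. Yet one error vector can align with only one of several well-separated states. Using the same noise for all tokens would merge these alarms, but would destroy the joint law of the samples.

RunningStart merges the alarms and preserves the law. Losers carry the unused part of their exponential clocks into the next race, as in the next reaction method of stochastic simulation. A row is refined only when a *single* admissible weight vector could have exhausted its clock.

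We compare this sampler with exact samplers that use any coupling and may be tailored to the instance. Zhang (2026) showed that ratio one is attainable against this benchmark for repeated draws from one distribution with interval weights. Different hidden states change the answer. The optimal ratio is exactly $H_n$, RunningStart attains it, and fresh noise cannot guarantee less than $n$. We then determine, up to constants, how much it helps to know the dominant rows in advance.

## 2 Exact Sampling with Persistent Clocks

**Target.** There are $V\ge2$ rows $w_i\in\mathbb R^D$. Temperature is absorbed into the hidden states. The state $h_t$ is a known function of the earlier tokens and their rows, and the output must satisfy

$$
\mathbb P(X_t=i\mid X_1,\dots,X_{t-1})=\frac{e^{w_i^\top h_t}}{\sum_j e^{w_j^\top h_t}},\qquad t=1,\dots,n. \tag{1}
$$

A *batch* is the case of fixed $h_1,\dots,h_n$, in which the tokens are independent.

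**Access model.** An instance gives each row nested compact sets

$$K_i^0\supseteq K_i^1\supseteq\dots\supseteq K_i^{d_i}=\{w_i\}.$$

The scan supplies every $K_i^0$ for free. *Read $(i,k)$* moves row $i$ from level $k$ to level $k+1$ at a fixed positive cost. It is paid once, which models a batch sharing its reads or a sequence caching them. Computation is free and exact. A sampler is *exact* if its output has law (1) on every instance.

This extends the chain model of PhotoFinish from score intervals to the sets of weight vectors behind them. For its Cauchy–Schwarz bound, that set is an ellipsoid.

**One clock per row.** Give each row an independent unit-rate Poisson process on $(0,\infty)$. Row $i$ starts at position zero and moves at speed $e^{w_i^\top h_t}$ during step $t$. It *rings* when it reaches a point of its process. The first ring ends the step and names $X_t$. Write $\tau_t$ for the step's duration. Positions are never reset.

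If $w_i\in K$, the position of row $i$ after $t$ steps is at most

$$
\Phi_K(\tau_1,\dots,\tau_t)=\max_{y\in K}\sum_{s\le t}\tau_s e^{y^\top h_s}. \tag{2}
$$

The saving comes from taking the maximum outside the sum.

**Algorithm 1** RunningStart

1. For each row, draw $E_i\sim\mathrm{Exp}(1)$ and set $k_i=0$.
2. For $t=1,\dots,n$, repeat the following until $X_t$ is chosen.
   - Compute the alarm times $A_i=\inf\{s\ge0:\Phi_{K_i^{k_i}}(\tau_1,\dots,\tau_{t-1},s)\ge E_i\}$, and select a row $i$ minimizing $A_i$.
   - If $k_i<d_i$, perform read $(i,k_i)$ and increase $k_i$ by one.
   - Otherwise set $X_t=i$ and $\tau_t=A_i$, and add a fresh $\mathrm{Exp}(1)$ variable to $E_i$.

**Proposition 1 (Persistent clocks preserve the law).** *Almost surely, RunningStart returns the tokens of the fully informed race with the same clocks. These tokens have law (1). The variables $\tau_t\sum_j e^{w_j^\top h_t}$ are independent standard exponentials, independent of the tokens.*

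*Proof.* An alarm time is at most the row's true ringing time, with equality at the last level. An exact row with the smallest alarm time therefore rings first. Given the earlier tokens and durations, memorylessness makes the distances to the next points independent standard exponentials. The next winner then has law (1), and its normalized duration is an independent standard exponential. Induction on $t$ finishes the proof. □

## 3 How Many Reads Do Many Tokens Need?

A sampler *reads its winners* if it brings every output row to its last level. RunningStart does so. Let $\mathrm{OPT}^+$ be the infimum of the expected cost, on the given instance, over exact samplers that read their winners. Let $\mathrm{OPT}\le\mathrm{OPT}^+$ be the infimum over all exact samplers. In both cases the sampler may be chosen for the instance, but must remain exact on every other instance. Finally, let $\mathrm{Win}$ be the expected cost of fully reading the distinct output rows.

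A *fresh-noise certificate* fixes independent Gumbel noise for every row and token. It is a set of reads after which all consistent instances have the same $n$ winners. It may be chosen with full knowledge of the instance and the noise.

**Deleting one row.** Fix a read $(i,k)$ and put $K=K_i^k$. Let $X^\circ$ be a sample from the model with token $i$ deleted, and let $P^\circ$ be its law. Along $X^\circ$, define

$$
S_t=\sum_{j\ne i}e^{w_j^\top h_t},\qquad u_t(y)=\frac{e^{y^\top h_t}}{S_t},\qquad b_t=\max_{y\in K}u_t(y),\qquad m=\max_{y\in K}\sum_t u_t(y).
$$

Let $\xi_1,\dots,\xi_n$ be independent standard exponentials, independent of $X^\circ$.

**Lemma 2 (Read probabilities).** *The probability of read $(i,k)$ is:*

*(a) for RunningStart, exactly $1-\mathbb E\exp\big(-\max_{y\in K}\sum_t\xi_tu_t(y)\big)$;*

*(b) for any exact sampler that reads its winners, at least*

$$
1-\mathbb E\min_{y\in K}\prod_t\frac1{1+u_t(y)}\ \ge\ \mathbb E\,\frac m{1+m}; \tag{3}
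$$

*(c) for any fresh-noise certificate that reads its winners, at least $1-\mathbb E\prod_t(1+b_t)^{-1}$.*

*Proof.* (a) Run the race without row $i$, keeping the other clocks, and call its durations $\tau^\circ$. Let $E_i$ be the first point of row $i$.

If $E_i>\Phi_K(\tau^\circ)$, row $i$ never rings and the two races coincide. Its level-$k$ alarm time then exceeds $\tau_t$ at every step. A selected row always has alarm time at most $\tau_t$, so the read does not occur.

Conversely, if the read does not occur, row $i$ never wins and the races coincide. Its final alarm time is at least $\tau_n>0$, and its final set contains $K$. Continuity gives $E_i\ge\Phi_K(\tau^\circ)$. The formula follows because $E_i$ is independent of the deleted race, and Proposition 1 lets us write $\tau_t^\circ=\xi_t/S_t$.

(b) For $y\in K$, form the instance $I_y$ by replacing the sets of row $i$ beyond level $k$ with $\{y\}$. Let $P_y$ be its target law. An execution that omits read $(i,k)$ is also an execution on $I_y$. The probability of omitting the read and returning a sequence $x$ is therefore at most $\min_yP_y(x)$. This probability is zero if $x$ contains $i$. For every other $x$,

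$$P_y(x)=P^\circ(x)\prod_t(1+u_t(y))^{-1}.$$

Sum over $x$, and use $\prod_t(1+u_t)\ge1+\sum_tu_t$.

(c) Generate $X^\circ$ from the other rows' noise. Given $X^\circ$, with probability $1-\prod_t(1+b_t)^{-1}$ some $y\in K$ beats the winning score at some step. The output on $I_y$ then contains $i$. If the actual output contains $i$, the row is read as a winner. Otherwise the two outputs differ, and the certificate must distinguish the instances. □

Since $u_t(y)\le b_t$, the probability in (a) never exceeds the bound in (c). If one $y$ maximizes every $u_t$, as when all hidden states are equal, then (a) equals the first bound in (b). This recovers the ratio one of Zhang (2026) for additive costs.

**Theorem 3 (Harmonic competitive ratio).** *On every instance, the expected cost $C$ of RunningStart satisfies:*

*(a) $C\le H_n\,\mathrm{OPT}^+$;*

*(b) $C\le\max\{2,1+\kappa\}\,\mathrm{OPT}^+$, provided $\max_{y\in K_i^0}(y-w_i)^\top h\le\kappa$ for every row and every reachable state $h$;*

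*(c) $C\le H_n\,\mathrm{OPT}+\mathrm{Win}$.*

*Proof of (a).* We have $\max_y\sum_t\xi_tu_t(y)\le m\max_t\xi_t$. The spacings of exponential order statistics show that $\max_t\xi_t$ has the law of $\sum_{j=1}^n\xi_j/j$. For fixed $m\ge0$, telescoping gives

$$
1-\mathbb E e^{-m\max_t\xi_t}=1-\prod_{j=1}^n\frac j{j+m}=\sum_{j=1}^n\frac m{j+m}\prod_{l=1}^{j-1}\frac l{l+m}\le H_n\frac m{1+m}. \tag{4}
$$

Indeed, the first summand is $m/(1+m)$. For $j\ge2$, the leading fraction is at most $m/j$ and the product is at most $1/(1+m)$. Average over $X^\circ$, compare with (3), and sum over reads weighted by their costs. □

Appendix A proves the other parts. Part (b) gives a ratio independent of the number of tokens. Part (c) shows that comparison with unrestricted samplers adds only the cost of at most $n$ rows.

**Theorem 4 (Tightness, and the price of restarting).** *For every $n\ge1$, $\epsilon\in(0,1)$ and $B>0$, there is a batch of $n$ orthonormal states, with identical Euclidean balls as initial sets and one unit-cost read per row, such that:*

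*(a) every exact sampler has expected cost above $(H_n-\epsilon)\,\mathrm{OPT}^++B$ on some instance;*

*(b) the cheapest fresh-noise certificate has expected cost above $(n-\epsilon)\,\mathrm{OPT}^++B$ on some instance.*

The construction uses a large vocabulary and a large radius, and hides a few dominant rows for each state (Appendix B.2). A sampler must find one row for every state, which is a coupon-collector problem. A tailored sampler knows where to look and covers all the remaining risk with one random audit. Since $\mathrm{Win}\le n$ here, the coefficient $H_n$ is optimal in both (a) and (c) of Theorem 3.

## 4 The Value of Knowing the Favorites

The instances of Theorem 4 conceal their likely winners. A sampler that already holds the likely winners might hope for a constant ratio.

Call row $i$ *known* if $d_i=0$. An instance has *tail at most $\sigma$* if, at every reachable state, the total weight $\sum e^{w_i^\top h}$ of the unknown rows is at most $\sigma$ times that of the known rows.

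**Theorem 5 (Optimal ratio with a known head).** *Let $0<\sigma\le1/2$. Among exact samplers that read their winners, the best worst-case ratio to $\mathrm{OPT}^+$ over instances with tail at most $\sigma$ is*

$$
\Theta\!\left(1+\frac{\log n}{\log(1/\sigma)}\right),
$$

*with absolute constants. One sampler, which is not given $\sigma$, has ratio at most $5+\log n/\log(1/\sigma)$. The lower bound holds for batches whose unknown rows have Euclidean balls as initial sets.*

**Rounds of fixed length.** Let $\alpha_t$ be the known weight at step $t$. Run the clocks of the unknown rows for time $1/\alpha_t$. If there is no ring, sample a known row in proportion to its weight. If there is exactly one ring, return its row. Otherwise repeat. Repeats have probability at most $\sigma^2/2$, so even the slowest of the $n$ steps is short (Appendix A.3).

**Why the logarithm remains.** The probability of a known winner is a rational function of the tail weight. It therefore correlates with the parity of $k$ hidden rows, at scale roughly $\sigma^k$. Across $n$ tokens, that correlation is visible for $k$ of order $\log n/\log(1/\sigma)$. A sampler can reproduce it only by sometimes finding all $k$ rows (Appendix B.3). Thus a bounded ratio requires a tail that is polynomially small in $n$.

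## 5 A Certificate with One Running Maximum

Evaluating (2) means maximizing a convex function. For a batch with ellipsoidal bounds, a cheap upper bound can replace it.

Suppose each row has one read, and

$$K_i^0=\{\widetilde w_i+r:r^\top\Lambda^{-1}r\le\varepsilon_i^2\}$$

for a positive diagonal $\Lambda$. For nonzero states, put

$$
v_t=\frac{\Lambda^{1/2}h_t}{\|\Lambda^{1/2}h_t\|},\qquad \kappa_{it}=\varepsilon_i\|\Lambda^{1/2}h_t\|,\qquad U_{it}=\widetilde w_i^\top h_t+\kappa_{it}.
$$

Thus $U_{it}$ is the usual Cauchy–Schwarz upper bound. Let $\kappa_0=\min_{i,t}\kappa_{it}$, and let $\rho$ be the largest eigenvalue of the $n\times n$ matrix $G_{st}=\exp(-\kappa_0\|v_s-v_t\|^2/4)$.

**Proposition 6 (Running-maximum certificate).** *In this setting, $\Phi_{K_i^0}(\tau)\le\rho\max_t\tau_te^{U_{it}}$. Using the right side for unread rows preserves the tokens of RunningStart and gives expected cost at most $\rho H_n\,\mathrm{OPT}^+$.*

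*Proof.* Write $y=\widetilde w_i+\varepsilon_i\Lambda^{1/2}\theta$ with $\|\theta\|\le1$. Since $1-\theta^\top v_t\ge\|\theta-v_t\|^2/2$,

$$
e^{y^\top h_t}\le e^{U_{it}}e^{-\kappa_0\|\theta-v_t\|^2/2}=e^{U_{it}}\langle\varphi(\theta),\varphi(v_t)\rangle^2,
$$

where $\varphi$ is the unit-norm feature map of the Gaussian kernel defining $G$. The squared inner products sum to at most $\rho$, which proves the bound.

Proposition 1 and the first half of the proof of Lemma 2(a) apply to any continuous nondecreasing upper bound on the position. In the deleted race, the new bound is $\rho\max_t\xi_tb_t\le\rho m\max_t\xi_t$. Apply (4) with $\rho m$ in place of $m$, and use $\rho\ge1$ and (3). □

If $v_s^\top v_t\le\gamma$ for $s\ne t$, row sums give $\rho\le1+(n-1)e^{-\kappa_0(1-\gamma)/2}$. For the illustrative values $n=16$, $\kappa_0=12$ and $\gamma=1/4$, the guaranteed ratio is below four.

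## 6 Related Work

**Certified sampling.** A* Sampling (Maddison et al., 2014) introduced bounds to delay evaluations in a Gumbel process. PhotoFinish stages those evaluations by precision and analyzes them through witness sets (Gupta et al., 2011). Its ratio of $5/2$ concerns one token, fixed noise, and a certificate that need not read the winner. Our comparison covers many tokens and lets the competitor choose its coupling.

**Optimal exact samplers.** The closest result is that of Zhang (2026). For independent draws from one weight vector in a box, cached rejection sampling is pointwise optimal among samplers that acquire their outputs. That paper then studies limits on rounds. We adopt its benchmark, and Lemma 2(b) extends its indistinguishability argument. In a box, one upper corner is the worst alternative for every draw. Shared rows with different hidden states generally have no such corner, which is the source of Theorems 3–5.

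**Persistent clocks and proof tools.** The fully informed race is the random time change of Kurtz (1980), as used in next reaction methods (Gibson & Bruck, 2000; Anderson, 2007). Thanh et al. (2014) use bounds on rates to avoid exact evaluations. Our additions are the joint certificate (2) and the competitive analysis. The audit in Appendix B finishes with the standard residual step of maximal coupling, also used in speculative sampling (Leviathan et al., 2023). The parity argument is in the tradition of the polynomial method for decision trees (Nisan & Szegedy, 1994).

## 7 Discussion

Fresh and persistent clocks produce the same token distribution, but their worst-case read overheads differ exponentially. RunningStart remains reproducible from its clocks and the exact weights, although its tokens are not those of a fresh-noise reference.

The savings require reads to be shared or cached, and the coarse scan is unchanged. Algorithm 1 also resolves a batch sequentially. Parallel scheduling, bounded caches, floating-point enclosures and GPU measurements are outside this work.

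## A Upper Bound Proofs

Fix a read $(i,k)$ and use the notation of Lemma 2. If $Y\ge0$ has mean at most $cm$ with $c\ge2$, Jensen's inequality gives

$$
1-\mathbb Ee^{-Y}\le1-e^{-cm}\le\frac{cm}{1+cm/2}\le c\,\frac m{1+m}. \tag{5}
$$

### A.1 Bounded slack: Theorem 3(b)

Condition on $X^\circ$. The hypothesis gives $\sum_tb_t\le e^\kappa\sum_tu_t(w_i)\le e^\kappa m$. Also,

$$
\max_y\sum_t\xi_tu_t(y)\le\kappa m+\sum_t(\xi_t-\kappa)_+b_t.
$$

Since $\mathbb E(\xi_t-\kappa)_+=e^{-\kappa}$, the right side has mean at most $(1+\kappa)m$. Apply (5) and Lemma 2. □

### A.2 Unrestricted competitors: Theorem 3(c)

RunningStart spends $\mathrm{Win}$ on output rows. It suffices to show that its probability of performing read $(i,k)$ without ever outputting $i$ is at most $H_n$ times any exact sampler's probability of that read.

**The race's probability.** Given $X^\circ$, put

$$
a_t=u_t(w_i),\qquad F_t^y=\prod_{s\le t}\frac1{1+u_s(y)},\qquad F_t=F_t^{w_i},\qquad m'=\max_{y\in K}\sum_t\frac{(u_t(y)-a_t)_+}{1+a_t}.
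$$

By the proof of Lemma 2(a), the event in question is, up to a null set,

$$\sum_t\xi_ta_t<E_i\le\max_y\sum_t\xi_tu_t(y).$$

Integrate out $E_i$ and rescale each $\xi_t$ by $1+a_t$. Its conditional probability becomes

$$
F_n\,\mathbb E\left[1-\exp\Big(-\max_y\sum_t\xi_t\frac{u_t(y)-a_t}{1+a_t}\Big)\right]\le H_nF_n\frac{m'}{1+m'}, \tag{6}
$$

where the inequality is (4).

**The competitor's probability.** Set $F_0^y=1$, $F_{n+1}^y=0$ and $f_t^y=F_{t-1}^y-F_t^y$. Then $f^y$ is a probability vector on $\{1,\dots,n+1\}$, and $f_t^y$ depends only on $X^\circ_{<t}$.

Under $P_y$, the probability of a prefix $x_{<t}$ followed by the first occurrence of $i$ is $P^\circ(x_{<t})f_t^y$. The index $n+1$ represents no occurrence. These events partition the outputs. Applying indistinguishability to each shows that an exact sampler omits the read with probability at most $\mathbb E\sum_t\min_yf_t^y$.

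For each $X^\circ$, choose $y$ attaining $m'$. The sampler's read probability is then at least $\mathbb E\,\mathrm{TV}(f^{w_i},f^y)$. By (6), it remains to prove

$$
\mathrm{TV}(f^{w_i},f^y)\ge F_n\frac{m'}{1+m'}. \tag{7}
$$

**A variation inequality.** The sequence $\Delta_t=F_t-F_t^y$, for $0\le t\le n+1$, starts and ends at zero. Its variation $\sum_t|\Delta_t-\Delta_{t-1}|$ is twice the left side of (7).

Let $g_t=F_n/F_t$ for $t\le n$, and $g_{n+1}=1$. This sequence is a convex combination of steps $\mathbf 1\{t\ge s\}$. By the triangle inequality, replacing an initial segment of $\Delta$ by zeros cannot increase its variation. Hence $g\Delta$ has variation at most that of $\Delta$.

Now $g_t\Delta_t=F_n(1-R_t)$, where $R_t=F_t^y/F_t$ for $t\le n$ and $R_{n+1}=1$. Since $R$ starts and ends at one, its variation is twice its total decrease $\delta$. The left side of (7) is therefore at least $F_n\delta$.

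Put $r=\min_tR_t$. Then $\delta\ge1-r$. For $1\le t\le n$,

$$R_{t-1}-R_t=R_t\,\frac{u_t(y)-a_t}{1+a_t},$$

so also $\delta\ge rm'$. Thus $(1+m')\delta\ge rm'+m'(1-r)=m'$, proving (7). □

### A.3 The sampler of Theorem 5

If no row is known, use RunningStart. Otherwise use the rounds of Section 4. Before each round, refine every inexact row until either it is exact or its bound (2), including the coming round, is below its first point. This determines all rings, and every ringing row is exact.

Let $s$ be the unknown weight divided by $\alpha_t$. The number of rings in a round is Poisson with mean $s$. The round returns any given row $j$, known or unknown, with probability $e^{-s}e^{w_j^\top h_t}/\alpha_t$. Poisson increments are independent, so the sampler is exact.

Delete an unknown row $i$, and let $N_t$ count the rounds of step $t$ in the deleted run. Thus $\tau_t^\circ=N_t/\alpha_t$. As in Lemma 2(a), read $(i,k)$ can occur only if $E_i\le\Phi_K(\tau^\circ)$. Since $S_t\le\frac32\alpha_t$,

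$$\Phi_K(\tau^\circ)\le\tfrac32\,m\max_tN_t.$$

A round repeats with probability at most $q=\sigma^2/2\le1/8$. Given the past, the number of rounds is independent of the returned token and of later tokens. Consequently

$$
\mathbb E[\max_tN_t\mid X^\circ]\le\sum_{j\ge0}\min\{1,nq^j\}\le3+\frac{\log n}{2\log(1/\sigma)}.
$$

Apply (5) with $c=5+\log n/\log(1/\sigma)$, and compare with (3). □

## B Lower Bound Proofs

Take $D=n$ and let $h_t=\mathbf e_t$ be the standard basis vectors. There are $V$ unknown rows. Each has initial set $\{y:\|y\|\le\kappa\}$ and one unit-cost read. There may be one additional known row. In a *planted instance*, each unknown row is either *null*, meaning zero, or has *type $t$*, meaning $\kappa\mathbf e_t$. Terms $o(1)$ refer to $\kappa\to\infty$ with the other parameters fixed.

We will permute the unknown rows uniformly. Each new read then reveals a uniformly chosen remaining row, whatever the sampler's rule. Its reads therefore form a prefix of a uniformly random ordering of those rows.

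### B.1 Auditing a predicted instance

**Lemma 7.** *Suppose a planted instance has $J$ non-null unknown rows, and every state has total weight $Z_t\ge e^\kappa/\lambda$. Then $\mathrm{OPT}^+\le J+\lambda V+o(1)$.*

*Proof.* At most one coordinate of a vector in the ball exceeds $\kappa/\sqrt2$. Hence

$$
\theta:=\max_{\|y\|\le\kappa}\sum_t\frac{e^{y_t}}{Z_t}\le\lambda\big(1+(n-1)e^{-\kappa(1-1/\sqrt2)}\big)=\lambda+o(1).
$$

Tailor a sampler to the planted matrix $W$. On inputs with different initial data, it reads everything. Otherwise it draws $x$ from the target law $P_W$, reads the $J$ planted positions, and reads each null position independently with probability $1-e^{-\theta}$. If every read agrees with $W$ and $x$ contains no null position, it returns $x$ early.

Let the actual matrix be $W'$. If it differs at a planted position, there is no early return. Otherwise suppose it differs at $N$ null positions. Each eligible $x$ is returned early with probability $e^{-\theta N}P_W(x)$. The rows used by $x$ are unchanged, so

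$$
\frac{P_W(x)}{P_{W'}(x)}=\prod_t\frac{Z'_t}{Z_t}\le\exp\Big(\sum_{i\text{ changed}}\sum_t\frac{e^{w'_{it}}}{Z_t}\Big)\le e^{\theta N}.
$$

Thus the early-return measure is at most $P_{W'}$. When it does not return early, the sampler reads every row and draws from the normalized difference of these two measures. It is exact and reads its winners.

On $W$, the full read occurs only when $x$ contains a null row. This has probability at most $nV\lambda e^{-\kappa}$. The expected cost is at most $J+\theta V+o(1)$. □

### B.2 Collecting winners: Theorem 4

Use no known row, plant $r$ rows of each type, and permute uniformly. For every permutation, Lemma 7 gives

$$
\mathrm{OPT}^+\le nr+V/r+o(1). \tag{8}
$$

Take any exact sampler and append at most $n$ reads so that it reads its winners. With probability $1-o(1)$, every $X_t$ has type $t$. Let $T$ be the first position in the random ordering by which all types have appeared. The original sampler's average cost is at least $\mathbb ET-n-o(1)$, with an error term independent of the sampler.

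As $V\to\infty$, the bounded variable $T/V$ converges in distribution to $M_r$, the maximum of $n$ independent copies of the minimum of $r$ uniform variables on $[0,1]$. As $r\to\infty$, the variable $rM_r$ converges in distribution to the maximum of $n$ independent standard exponentials. Fatou's lemma gives $\liminf_r r\,\mathbb EM_r\ge H_n$.

Choose $r$, then $V$, then $\kappa$ sufficiently large. Comparison with (8) proves (a), because some permutation costs at least the average.

For (b), a null row has $b_t=1/r+o(1)$ for every $t$. Append the winners' reads to a certificate and apply Lemma 2(c). The original certificate has expected cost at least

$$(V-nr)\big(1-(1+1/r)^{-n}\big)-n-o(1).$$

Since $r\big(1-(1+1/r)^{-n}\big)\to n$, the same order of choices proves (b). □

### B.3 Hidden parities: the lower bound in Theorem 5

Set

$$
k=\left\lfloor\frac{\log(\sqrt n/4)}{\log(14/\sigma)}\right\rfloor\ge\frac{\log n}{10\log(1/\sigma)}-2.
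$$

Every ratio is at least one, so it suffices to prove a lower bound of $k/60$ when $k\ge1$.

**The instances.** Let $\lambda=\sigma/(2k)$. Include a known row with weight $e^\kappa/\lambda$ at every state. Assign $k$ distinct unknown rows to each state $t$. An independent fair coin makes each assigned row either null or of type $t$. All other unknown rows are null. Permute the unknown rows uniformly.

Let $J_t$ count the rows of type $t$. The tail at state $t$ is $\lambda J_t+\lambda(V-J_t)e^{-\kappa}$, which is at most $\sigma$ for large $\kappa$. By Lemma 7,

$$
\mathrm{OPT}^+\le nk+\frac{\sigma V}{2k}+o(1). \tag{9}
$$

**Exactness forces a correlation.** Put $Y_t=(-1)^{J_t}\mathbf 1\{X_t\text{ is the known row}\}$. Given the instance, the tokens are independent, and the probability of the known row at state $t$ depends only on $J_t$. The $Y_t$ are therefore independent and identically distributed in $[-1,1]$. As $\kappa\to\infty$, their mean $\eta$ tends to

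$$
2^{-k}\sum_{j=0}^k\binom kj\frac{(-1)^j}{1+j\lambda}=2^{-k}\int_0^\infty e^{-s}(1-e^{-\lambda s})^k\,ds=\frac{2^{-k}k!\,\lambda^k}{\prod_{j=1}^k(1+j\lambda)}.
$$

Since $k!\ge(k/e)^k$ and $1+j\lambda\le5/4$, the limit is at least $(\sigma/(5e))^k$. For large $\kappa$, we thus have $\eta\ge(\sigma/14)^k\ge4/\sqrt n$.

Let $\mathcal G$ be the event that the sampler reads at most $\sigma V/60$ rows, and let $\overline Y=n^{-1}\sum_tY_t$. If $\mathbb P(\mathcal G)\ge1/2$, then

$$
\mathbb E[\mathbf 1_{\mathcal G}\overline Y]\ge\frac\eta2-\mathbb E|\overline Y-\eta|\ge\frac\eta2-\frac1{\sqrt n}\ge\frac\eta4. \tag{10}
$$

**Short executions cannot supply it.** Fix $t$, the permutation and the sampler's randomness. If a row assigned to $t$ is unread, flip the coin of the first such row. This involution leaves the execution unchanged and negates $Y_t$. These executions contribute zero to $\mathbb E[\mathbf 1_{\mathcal G}Y_t]$.

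In every remaining execution in $\mathcal G$, all $k$ assigned rows lie among the first $\lfloor\sigma V/60\rfloor$ positions of the random ordering. Hence

$$
\mathbb E[\mathbf 1_{\mathcal G}Y_t]\le(\sigma/60)^k<\tfrac14(\sigma/14)^k\le\eta/4.
$$

Averaging over $t$ contradicts (10). Therefore $\mathbb P(\mathcal G)<1/2$, and some instance has expected cost at least $\sigma V/120$. Divide by (9), let $\kappa\to\infty$, and then let $V\to\infty$. The worst-case ratio is at least $k/60$. □
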